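\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\va}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{A stochastic maximum principle for partially observed delay systems with unbounded observation drift, and a counterexample for correlated noise}
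\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partially observed control systems with delay, jumps, correlated noise and a convex control domain, whose observation drift is unbounded. A maximum principle is proved with no assumption on higher moments of the Girsanov density. It requires a moment condition on the optimal control and an exponential moment condition on the product of the correlation coefficient and the derivative of the observation drift. The first condition follows from optimality when the observation drift is Lipschitz, the cost is coercive and the jumps grow at most like a power less than one of the control. The second holds, for example, for a Lipschitz observation drift and a bounded correlation coefficient. It cannot be dropped: we give a linear-quadratic problem in which an optimal control exists, the adjoint equations have a square-integrable solution, and the maximum condition is false. For bounded controls, no jumps and bounded or Gaussian initial data, the critical growth rate of the product is $\log^2|x|$.

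\medskip
\noindent{\bf AMS Subject Classification:} 93E20, 93E11, 60H10, 34K50.
\end{abstract}

\section{Introduction}

The subject of this paper is the optimal control of a stochastic delay system which is seen only through a noisy observation $dY=h\,dt+dW$. The usual route to a necessary condition is to make $Y$ a Brownian motion by Girsanov's theorem and to treat the density $Z$ as an extra state. See Bensoussan \cite{Ben} for the general theory, Li and Tang \cite{LT} for a general control domain, and Tang \cite{Tang} for correlated noise, where the state equation contains a term $\theta\,dW$. The variation of $Z$ is estimated through its moments, and for this reason $h$ is normally taken to be bounded. Wang et al.\ \cite{WWX} reached some linearly growing $h$ by approximation, under further restrictions on the data.

For fully observed systems with delay, Chen and Wu \cite{CW} and {\O}ksendal et al.\ \cite{OSZ} obtained maximum principles whose adjoint equation is an anticipated backward stochastic differential equation (BSDE) in the sense of Peng and Yang \cite{PY}. Meng et al.\ \cite{MSWZ} treated nonconvex control domains, and Liu and Wang \cite{LW} treated evolution equations with jumps. Zhang, Li and Xiong \cite{ZLX} combined delay, jumps, correlated noise and partial observation. Their Theorem 2.1 concerns a bounded $h$ and controls with eighth moments. They point out that boundedness may be traded for moment bounds on $Z$ and its variation, but that this leaves out the general linear model \cite[Remark 3.1]{ZLX}.

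That model has received attention since. Sun and Xiong \cite{SX} solved a linear-quadratic problem with uncontrolled diffusion. Sun et al.\ \cite{SWXX} let the control enter the diffusion, with independent noises and with neither delay nor jumps. They derived a maximum principle in the class of controls whose energy $\int_0^T|v|^2dt$ is bounded by a constant, and near-optimal controls for the unrestricted problem. Xiong et al.\ \cite{XXY} developed the filtering theory for linearly growing $h$ and inputs of finite energy, again with independent noises.

We answer the question left in \cite{ZLX} in both directions. The control domain is convex throughout.
\begin{enumerate}
\item Theorem \ref{main} is a maximum principle for unbounded $h$, with delay and control in all coefficients. If $h$ is Lipschitz, the optimal control needs a moment of some order $p>2$. If the derivative of $h$ grows polynomially in the state, it needs all moments. We also impose an exponential moment condition on $\theta\,Dh$, which is void when $\theta=0$.
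\item Theorem \ref{auto} gives assumptions on the data under which every optimal control has these properties. It covers coercive linear-quadratic problems with delay, bounded $\theta$, state-dependent jumps, and state and control in the remaining diffusion coefficient, over all controls of finite expected energy. The model of \cite{SWXX} without the energy bound is a special case.
\item Theorem \ref{counter} shows that for the general linear model, where $\theta$ is linear in the state, the maximum principle is false. It also shows that the growth condition in Theorem \ref{auto}(b) is sharp.
\end{enumerate}
We do not prove a general existence theorem for optimal controls. When the jump coefficient grows linearly in an unbounded control, the moment of order $p>2$ remains an assumption.

Our proof never estimates $Z$. We compare the perturbed system with the optimal one until their likelihood ratio moves away from one, and we switch the perturbed control off at an energy level that depends on the size of the perturbation. Stopping at an energy level is also used in \cite{XXY}. The gain of integrability comes from Gehring's argument \cite{Geh}, in a truncated form close to Milman's \cite{Mil}. Cardaliaguet \cite{Car} and Cannarsa and Cardaliaguet \cite{CC} used reverse H\"older inequalities to improve the integrability of optimal controls in time; here the gain is in the random variable. The counterexample amplifies a small perturbation at an unbounded random rate, a mechanism that also underlies the loss of regularity found by Hairer et al.\ \cite{HHJ}.

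Section 2 contains the model and the main results. The maximum principle is proved in Section 3, and its assumptions are verified in Section 4. Section 5 gives two examples, the second of which proves Theorem \ref{counter}. The letter $K$ stands for constants that may differ between occurrences.

\section{The model}

Let $(\Omega,\cF,\PP)$ carry four independent objects: Brownian motions $B$ and $Y$, a Poisson random measure $N$ with $\sigma$-finite intensity $\nu$ on a standard Borel space $E$, and a continuous $\RR^n$-valued initial path $\xi$ on $[-\delta,0]$, where $\delta>0$. Let $(\cF_t)$ be the augmented filtration which they generate, and $(\cG_t)$ the one generated by $Y$. Put $\tN(d\zeta,dt)=N(d\zeta,dt)-\nu(d\zeta)dt$. The processes $B$, $Y$ and the control may have any finite dimensions.

Let $U$ be a nonempty convex set and fix $u_0\in U$. A control is a $U$-valued $\cG_t$-predictable process $v$ on $(0,T]$, extended to $[-\delta,0]$ by a given bounded Borel function $\eta$ with values in $U$. We write $z=(x,x',v,v')\in\cD=\RR^n\times\RR^n\times U\times U$ and
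\[
z^v(t)=\big(x^v(t-),\,x^v((t-\delta)-),\,v(t),\,v(t-\delta)\big),\qquad \|x\|_t=\sup_{-\delta\le s\le t}|x(s)| .
\]
The state and the observation are governed by
\begin{equation}\label{state}
\left\{\begin{aligned}
dx^v(t)&=b(t,z^v(t))dt+\sigma(t,z^v(t))dB(t)+\theta(t,z^v(t))dW^v(t)\\
&\quad+\int_E\gamma(t,z^v(t),\zeta)\tN(d\zeta,dt),\qquad x^v=\xi\ \text{ on }[-\delta,0],\\
dY(t)&=h(t,z^v(t))dt+dW^v(t).
\end{aligned}\right.
\end{equation}
All coefficients, and the rewards $\ell$ and $\varphi$ below, are Borel measurable and continuously differentiable in $z$ near $\cD$. The derivative in $z$ is denoted by $D$. Bounds are required on $\cD$ only.

\begin{hypothesis}\label{HP1}
There are $m\ge0$, $\beta\in(0,1]$, $p_0>2$ and $\varpi\in\bigcap_{2\le p<\infty}L^p(\nu)$ such that $\EE\|\xi\|_0^{p_0}<\infty$ and
\begin{gather*}
|\phi(t,z)|\le K(1+|z|),\quad |D\phi(t,z)|\le K\qquad(\phi=b,\sigma,\theta),\\
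|\gamma(t,z,\zeta)|\le\varpi(\zeta)\big(1+|x|+|x'|+|v|^\beta+|v'|^\beta\big),\quad |D\gamma(t,z,\zeta)|\le\varpi(\zeta),\\
|h(t,0,0,u_0,u_0)|\le K,\quad |Dh(t,z)|\le K(1+|x|+|x'|)^m .
\end{gather*}
\end{hypothesis}

\begin{hypothesis}\label{HP2}
$|\ell(t,z)|+|\varphi(x)|\le K(1+|z|^2)$ and $|D\ell(t,z)|+|\varphi_x(x)|\le K(1+|z|)$.
\end{hypothesis}

Eliminating $W^v$ from (\ref{state}) gives an equation driven by $(B,Y,\tN)$, whose drift $b-\theta h$ is only locally Lipschitz. By the usual truncation it has a unique strong solution on the random interval
\[
I^v=\bigcup_{j\ge1}[0,\varsigma_j],\qquad \varsigma_j=T\wedge\inf\Big\{t\ge0:\ \|x^v\|_t+\int_0^t|v|^2ds>j\Big\}.
\]
Define
\[
Z^v(t)=\exp\Big(\int_0^t\ip{h(s,z^v(s))}{dY(s)}-\frac12\int_0^t|h(s,z^v(s))|^2ds\Big),\qquad t\in I^v,
\]
and $Z^v(t)=0$ for $t\notin I^v$. The set $\cU_{ad}$ of admissible controls consists of all $v$ such that
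\[
\EE Z^v(T)=1\qquad\text{and}\qquad \EE^v\int_0^T|v(t)|^2dt<\infty ,
\]
where $\EE^v$ is the expectation under $d\PP^v=Z^v(T)d\PP$. Thus we ask only that the system does not explode under its own law, and that the expected energy is finite. We do not require $\PP^v$ to be equivalent to $\PP$. The problem is to maximize over $\cU_{ad}$ the functional
\[
J(v)=\EE^vR^v,\qquad R^v=\int_0^T\ell(t,z^v(t))dt+\varphi(x^v(T)).
\]

Fix $u\in\cU_{ad}$, and write $x,z,W,R,\bP,\bE$ for $x^u,z^u,W^u,R^u,\PP^u,\EE^u$. We abbreviate $b(t)=b(t,z(t))$, $b_x(t)=b_x(t,z(t))$, and so on. The Hamiltonian is
\begin{align*}
\cH(t,z,q,r,\bar r,\alpha,\Lambda)&=\ip{b(t,z)}{q}+\ip{\sigma(t,z)}{r}+\ip{\theta(t,z)}{\bar r}+\ell(t,z)+\ip{h(t,z)}{\Lambda}\\
&\quad+\int_E\ip{\gamma(t,z,\zeta)}{\alpha(\zeta)}\nu(d\zeta),
\end{align*}
and the adjoint equations under $\bP$ are
\begin{equation}\label{P}
\left\{\begin{aligned}
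-dP(t)&=\ell(t)dt-Q(t)dB(t)-\ip{\tQ(t)}{dW(t)}-\int_E\hat Q(t,\zeta)\tN(d\zeta,dt),\\
P(T)&=\varphi(x(T)),
\end{aligned}\right.
\end{equation}
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
-dq(t)&=\big(\cH_x(t)+\bE[\cH_{x'}(t+\delta)|\cF_t]\big)dt-dM(t),\qquad q(T)=\varphi_x(x(T)),\\
dM(t)&=r(t)dB(t)+\bar r(t)dW(t)+\int_E\alpha(t,\zeta)\tN(d\zeta,dt).
\end{aligned}\right.
\end{equation}
Here $\cH_x(t),\cH_{x'}(t),\cH_v(t),\cH_{v'}(t)$ are the partial derivatives of $\cH$, evaluated at $z(t)$, $(q,r,\bar r,\alpha)(t)$ and
\begin{equation}\label{Lambda}
\Lambda(t)=\tQ(t)-\theta(t)^\top q(t).
\end{equation}
They are set to zero for $t>T$. Conditional expectations under a time integral are understood as predictable projections.

Put $L^{1+}=\bigcup_{\rho>1}L^\rho(\bP)$ and $L^{\infty-}=\bigcap_{k<\infty}L^k(\bP)$. By H\"older's inequality, $L^{1+}\cdot L^{\infty-}\subset L^{1+}$. A solution of (\ref{adjoint}) is \emph{of class $L^{1+}$} if $\sup_t|q(t)|$ and $[M]_T^{1/2}$ belong to $L^{1+}$, and likewise for (\ref{P}).

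Two quantities enter our assumptions. The first is
\[
A^v_p(t)=\Big(\int_0^t|v|^2ds\Big)^{p/2}+\int_0^t|v|^{\beta p}ds .
\]
The second is $\mu(t,z)$, the supremum over $z_1,z_2\in\cD$ with $|z_i-z|<1$ of
\[
\max_{|y|\le1}\big\{-\ip{\theta(t,z_1)h_x(t,z_2)y}{y}\big\}+\sum_{j\in\{x',v,v'\}}|\theta(t,z_1)h_j(t,z_2)| .
\]
It bounds the rate at which the correlation can separate two nearby states that produce the same observation. We consider the following conditions on $u$.
\begin{itemize}
\item[(I)] $\bE\big[\|\xi\|_0^p+A_p^u(T)\big]<\infty$ for some $p>2$ if $m=0$, and for all $p>2$ if $m>0$.
\item[(E)] $\bE\exp\big(k\int_0^T\mu(t,z(t))dt\big)<\infty$ for all $k>0$.
\end{itemize}

\begin{theorem}\label{main}
Under Hypotheses \ref{HP1} and \ref{HP2}, let $u$ be an optimal control satisfying {\rm(I)} and {\rm(E)}. Then (\ref{P}) and (\ref{adjoint}) have unique solutions of class $L^{1+}$, and $dt\otimes d\bP$-a.e.,
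\begin{equation}\label{smp}
\Big\langle\bE\big[\cH_v(t)+\cH_{v'}(t+\delta)\,\big|\,\cG_t\big],\ v-u(t)\Big\rangle\le0\qquad\text{for all }v\in U .
\end{equation}
In particular, the conditional expectation vanishes wherever $u(t)$ is interior to $U$.
\end{theorem}

The next result assumes nothing about $u$ except optimality. We write $f\le o(g)$ if for each $\va>0$ there is $K_\va$ such that $f\le K_\va+\va g$ everywhere.

\begin{theorem}\label{auto}
Under Hypotheses \ref{HP1} and \ref{HP2}, every optimal control satisfies {\rm(I)} and {\rm(E)}, and hence the conclusions of Theorem \ref{main}, in each of the following cases.
\begin{itemize}
\item[\rm(a)] $m=0$, $\beta<1$, $\mu(t,z)\le o(\log(1+|z|))$, and for some $c>0$,
\begin{equation}\label{coercive}
\ell(t,z)+c|v|^2\le o(|z|^2),\qquad \varphi(x)\le o(|x|^2).
\end{equation}
\item[\rm(b)] $U$ is bounded, $\gamma=0$, $(\EE\|\xi\|_0^p)^{1/p}\le e^{Kp}$ for all $p\ge2$, and $\mu(t,z)\le o(\log^2(1+|z|))$.
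\end{itemize}
\end{theorem}

\begin{theorem}\label{counter}
There are two problems without delay or jumps, satisfying Hypotheses \ref{HP1} and \ref{HP2}, of the following kinds.
\begin{itemize}
\item[\rm(A)] The first is linear-quadratic with $U=\RR$. It satisfies all assumptions of Theorem \ref{auto}{\rm(a)} except the one on $\mu$.
\item[\rm(B)] The second satisfies all assumptions of Theorem \ref{auto}{\rm(b)}, except that the bound on $\mu$ is $K(1+\log^2(1+|z|))$.
\end{itemize}
Each has an optimal control which satisfies {\rm(I)} for all $p$. Its adjoint equations have unique solutions of class $L^{1+}$, and these are square integrable. However, (\ref{smp}) fails almost everywhere on $(0,1]\times\Omega$.
\end{theorem}

\begin{remark}\rm
The function $\mu$ vanishes if $\theta=0$. It also vanishes for the scalar cubic sensor $h=x^3$ with any $\theta\ge0$. When $m=0$, it is bounded if $\theta\,Dh$ is bounded, or if $h=h(t,x)$ and $\ip{\theta h_xy}{y}\ge-K|y|^2$. Indeed, replacing $\theta(t,z_1)$ by $\theta(t,z_2)$ then changes $\mu$ by a bounded amount. One may take $\beta<1$ whenever $U$ is bounded or $\gamma$ does not depend on the control.
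\end{remark}

\begin{remark}\label{compare}\rm
In \cite{ZLX}, $h$ is bounded and $\EE\int_0^T|u|^8dt<\infty$. Then $Z^u(T)\in L^2(\PP)$, so $\bE A_4^u(T)<\infty$. The estimates there use that $b-\theta h$ has bounded derivatives, although this is not listed as a hypothesis. In that case $\theta\,Dh$ is bounded and (E) holds. Our proof compares $u$ only with the controls (\ref{veps}), which stay in the class of \cite{ZLX}, so optimality in that class is enough. We need no second derivatives and no regularity in time. On the other hand, we ask for all moments of $\varpi$, where \cite{ZLX} states an $L^2(\nu)$ bound, and we make the growth of $D\ell$ and $\varphi_x$ explicit.

The term $-\theta^\top q$ in (\ref{Lambda}) goes back to \cite{Tang}. It is absent from the arXiv version of \cite{ZLX}, and Example 1 shows that it is needed.
\end{remark}

\section{Stochastic Maximum Principle}

This section is devoted to Theorem \ref{main}, and Hypotheses \ref{HP1} and \ref{HP2} are in force. Besides the Burkholder--Davis--Gundy (BDG) inequality for exponents at least one, we use two standard estimates. Kunita's inequality \cite[Theorem 4.4.23]{App} states that for $p\ge2$ and predictable $g$,
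\[
\EE\sup_t\Big|\int_0^t\!\!\int_Eg\,d\tN\Big|^p\le K_p\,\EE\Big[\Big(\int_0^T\!\!\int_E|g|^2d\nu\,dt\Big)^{p/2}+\int_0^T\!\!\int_E|g|^pd\nu\,dt\Big].
\]
Next, if $C$ is an increasing process, not necessarily adapted, and $\tilde C$ is its dual predictable projection, then \cite[VI.100]{DM}
\begin{equation}\label{proj}
\|\tilde C_T\|_{L^\rho}\le\rho\,\|C_T\|_{L^\rho},\qquad \rho\ge1 .
\end{equation}

\begin{lemma}\label{basic}
{\rm(i)} A control whose energy $\int_0^T|v|^2dt$ is bounded by a constant is admissible.

{\rm(ii)} Let $v\in\cU_{ad}$ and let $\tau\le T$ be a stopping time. The density of $\PP^v$ on $\cF_\tau$ is $Z^v(\tau)$. Under $\PP^v$, the pair $(B,W^v)$ is an $\cF_t$-Brownian motion, $N$ has compensator $\nu(d\zeta)dt$, and every martingale is its initial value plus stochastic integrals with respect to $B$, $W^v$ and $\tN$.

{\rm(iii)} For such $v$ and $\tau$, for $p\ge2$ and $O\in\cF_\tau$,
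\begin{equation}\label{moment}
\EE^v\big[\|x^v\|_T^p;O\big]\le K_p\,\EE^v\big[1+\|x^v\|_\tau^p+A_p^v(T);O\big].
\end{equation}
\end{lemma}

\pf The integral $\int_0^{\varsigma_j}|h|^2dt$ is bounded, so $d\PP_j=Z^v(\varsigma_j)d\PP$ defines a probability equivalent to $\PP$. Under $\PP_j$, equation (\ref{state}) holds on $[0,\varsigma_j]$ with Brownian and Poisson noises, and the law of $\xi$ is unchanged. If the energy is bounded, the linear growth of $b,\sigma,\theta,\gamma$ and Gronwall's inequality bound the second moment of $\|x^v\|_{\varsigma_j}$ under $\PP_j$, uniformly in $j$. Hence $1\ge\EE Z^v(T)\ge\PP_j(\varsigma_j=T)\to1$, which gives (i).

Let $v\in\cU_{ad}$. We have $Z^v(T)\le\liminf_jZ^v(\varsigma_j)$, and all these variables have mean one. Therefore $Z^v(\varsigma_j)\to Z^v(T)$ in $L^1(\PP)$, and $\PP^v=\PP_j$ on $\cF_{\varsigma_j}$. It follows that $\EE[Z^v(T)|\cF_\tau]=Z^v(\tau)$ on each set $\{\tau\le\varsigma_j\}$. Outside their union both sides vanish.

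Moreover, $\PP^v$-a.s.\ we have $\varsigma_j=T$ for large $j$. So the other assertions of (ii) follow by localization from those for $\PP_j$. Here we use that the representation property holds under $\PP$ and is preserved by an equivalent change of measure \cite[III.4.34 and III.5.24]{JS}.

For (iii), multiply (\ref{state}) on $(\tau,T]$ by $\one_O$ and apply the BDG, Kunita and Gronwall inequalities, after stopping at $\varsigma_j$. The last term of Kunita's inequality produces the term $\int|v|^{\beta p}dt$ of $A_p^v$. \epf

From now on $u$ satisfies (I) and (E), and $p>2$ is fixed as in (I). By (\ref{moment}),
\begin{equation}\label{xmom}
\|x\|_T\in L^p(\bP),\qquad R\in L^{p/2}(\bP),\qquad (1+\|x\|_T)^m\in L^{\infty-}.
\end{equation}
The following estimate replaces Gronwall's inequality when the growth rate is random and the equation has memory.

\begin{lemma}\label{forward}
Let $\kappa\ge0$ be predictable, with $\exp(\int_0^T\kappa\,dt)\in L^{\infty-}$. Let $y=0$ on $[-\delta,0]$ and
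\[
dy=f\,dt+g\,d(B,W)+\int_E\hat g\,\tN(d\zeta,dt).
\]
For a constant $a>0$ put $\Psi(t)=a^2+\|y\|_t^2$, and suppose that
\[
\ip{y(t-)}{f(t)}\le\kappa(t)\Psi(t-),\quad |g(t)|^2\le K\Psi(t-),\quad |\hat g(t,\zeta)|^2\le K\varpi(\zeta)^2\Psi(t-).
\]
Then $\bE\|y\|_T^k\le K_ka^k$ for every $k\ge2$, where $K_k$ does not depend on $a$ or $y$.
\end{lemma}

\pf By It\^o's formula, $d|y|^2\le K(1+\kappa)\Psi(t-)dt+dX$ for a local martingale $X$. The Brownian integrand of $X$ is bounded by $K\Psi(t-)$, and its jump integrand by $K(\varpi+\varpi^2)\Psi(t-)$. By stopping $y$ when $\Psi$ exceeds a given level, we may assume that $\Psi(T)\in L^{\infty-}$.

For $c\in(0,1)$ let $\tau_i=T\wedge\inf\{t:\int_0^t(1+\kappa)ds\ge ic\}$. Then $\tau_{i+1}-\tau_i\le c$, and the BDG and Kunita inequalities give
\[
\|\Psi(\tau_{i+1})\|_{L^k}\le\|\Psi(\tau_i)\|_{L^k}+K_k\big(c+c^{1/2}+c^{1/k}\big)\|\Psi(\tau_{i+1})\|_{L^k}.
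\]
Choose $c$ so that the last coefficient is at most $1/2$. Then $\|\Psi(\tau_i)\|_{L^k}\le2^ia^2$. We split according to the first $i$ with $\tau_i=T$ and use the Cauchy--Schwarz inequality:
\[
\bE\Psi(T)^{k/2}\le a^k\sum_{i\ge1}2^{ik/2}\,\bP\Big(T+\int_0^T\kappa\,dt\ge(i-1)c\Big)^{1/2}.
\]
The series converges because $\int_0^T\kappa\,dt$ has all exponential moments. \epf

We next solve the adjoint equations. For $L^\rho$ solutions of BSDEs with jumps when $\rho<2$, see also Kruse and Popier \cite{KP}. Our equation is anticipated and has an unbounded coefficient, so we give a direct proof by duality.

\begin{lemma}\label{bsde}
Equations (\ref{P}) and (\ref{adjoint}) have unique solutions of class $L^{1+}$. Moreover,
\begin{equation}\label{Hint}
\int_0^T\big(|\cH_{x'}(t)|+|\cH_v(t)|+|\cH_{v'}(t)|\big)dt\in L^{1+}.
\end{equation}
\end{lemma}

\pf Equation (\ref{P}) is the representation of the martingale $\bE[R|\cF_t]$, so its case follows from (\ref{xmom}) and Lemma \ref{basic}.

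Let $M$ be a martingale with integrands $(r,\bar r,\alpha)$. We have $\iint\varpi|\alpha|dN\le(\iint\varpi^2dN)^{1/2}[M]_T^{1/2}$ and $\iint\varpi^2dN\in L^{\infty-}$. Thus (\ref{proj}) yields, for $1\le\rho'<\rho$,
\begin{equation}\label{rint}
\Big\|\int_0^T\Big(|r|+|\bar r|+\int_E\varpi|\alpha|d\nu\Big)dt\Big\|_{L^{\rho'}}\le K\big\|[M]_T^{1/2}\big\|_{L^\rho}.
\end{equation}

\emph{Step 1: reduction.} Put $C=b_x-\theta h_x$ and $\kappa(t)=K+\mu(t,z(t))$. Then $\ip{Cy}{y}\le\kappa|y|^2$, and $\int_0^T|C|dt\in L^2(\bP)$ by (I) and (\ref{xmom}). On an interval $[t_0,t_1]$ consider
\begin{equation}\label{lin}
-dq=\big(C^\top q+\cL(r,\bar r,\alpha)+f\big)dt-dM,\qquad q(t_1)=\chi,
\end{equation}
where $\cL$ is defined by
\[
\ip{\cL(r,\bar r,\alpha)}{y}=\ip{r}{\sigma_xy}+\ip{\bar r}{\theta_xy}+\int_E\ip{\alpha}{\gamma_xy}d\nu .
\]
The data are adapted and satisfy $G:=|\chi|+\int_{t_0}^{t_1}|f|dt\in L^{1+}$. We claim that (\ref{lin}) has a unique solution of class $L^{1+}$. Multiplication of $q$ by $\exp(\int_0^t\kappa\,ds)$ replaces $C$ by $C-\kappa\,\mathrm{Id}$. By (E) it preserves all the integrability properties involved. So we may assume that $\ip{Cy}{y}\le0$.

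\emph{Step 2: a priori estimates.} Fix $t\in[t_0,t_1]$ and a bounded $\RR^n$-valued martingale $V$ on $[t,t_1]$. Let $y$ solve the linear equation $y(s)=\int_t^sCy\,ds'+X(s)$, where
\[
X(s)=V(s)+\int_t^s\sigma_xy\,dB+\int_t^s\theta_xy\,dW+\int_t^s\!\!\int_E\gamma_xy_-\,d\tN .
\]
A star denotes the running supremum of the norm on the interval considered. It\^o's formula gives
\[
|y(s)|^2\le|V(t)|^2+2\int_t^s\ip{y_-}{dX}+[X]_s-[X]_t .
\]
For $k\ge2$, localization and the BDG inequality show that $\|y^*_s\|_{L^k}\le K_k\|X_s^*\|_{L^k}$. The Kunita and Gronwall inequalities then give
\begin{equation}\label{yV}
\|y^*_{t_1}\|_{L^k}\le K_k\|V(t_1)\|_{L^k},
\end{equation}
with $K_k$ independent of $C$.

For a solution of (\ref{lin}) of class $L^{1+}$, the process $\ip{q}{y}+\int\ip{f}{y}ds-[M,V]$ is a local martingale dominated by an integrable variable. Hence
\begin{equation}\label{dual}
\bE\ip{q(t)+M(t_1)-M(t)}{V(t_1)}=\bE\Big[\ip{\chi}{y(t_1)}+\int_t^{t_1}\ip{f}{y}ds\Big]\le\bE\big[G\,y^*_{t_1}\big].
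\end{equation}
First take $V\equiv\one_Oe$, with $O\in\cF_t$ and $|e|=1$. The corresponding $y$ is $\one_O$ times the solution $y^e$ for $V\equiv e$. So (\ref{yV}) says that $\bE[(y^{e*}_{t_1})^k|\cF_t]$ is bounded. By (\ref{dual}) and the conditional H\"older inequality,
\[
|q(t)|\le K_s\,\bE[G^s|\cF_t]^{1/s},\qquad 1<s\le2 .
\]
In particular, $|q|\le K\|G\|_{L^\infty}$. Now apply Doob's inequality with $s<\rho$. Also take $t=t_0$ in (\ref{dual}) and vary $V$, using (\ref{yV}) with $k=\rho/(\rho-1)$. Together these give
\begin{equation}\label{apriori}
\|q^*_{t_1}\|_{L^\rho}+\|M(t_1)-M(t_0)\|_{L^\rho}\le K_\rho\|G\|_{L^\rho},\qquad 1<\rho\le2 .
\end{equation}
This proves uniqueness.

\emph{Step 3: existence.} Suppose first that $\chi$ and $f$ are bounded, and let $C^j=C\one_{\{|C|\le j\}}$. With $C^j$ in place of $C$, the generator is Lipschitz in $(q,r,\bar r,\alpha)$, where $\alpha$ is measured in $L^2(\nu)$. Such an equation has a square-integrable solution $(q^j,M^j)$ by the usual contraction argument \cite{TL}, which uses only the representation property. By Step 2 the $q^j$ are uniformly bounded.

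The difference $q^j-q^i$ solves the equation with coefficient $C^j$ and data $\big(0,(C^j-C^i)^\top q^i\big)$. For these data $G\to0$ in $L^2$ as $i,j\to\infty$. By (\ref{apriori}) and (\ref{rint}), the sequence converges to a solution of (\ref{lin}). For general data, truncate $\chi$ and $f$ and use (\ref{apriori}) and (\ref{rint}) once more. The claim is proved.

\emph{Step 4: the anticipated term.} Equation (\ref{adjoint}) is (\ref{lin}) with
\[
f(t)=\ell_x(t)+h_x(t)^\top\tQ(t)+\bE[\cH_{x'}(t+\delta)|\cF_t].
\]
For $j\in\{x',v,v'\}$, the definition of $\mu$ gives
\[
|\cH_j(t)|\le K\Big(\kappa|q|+|r|+|\bar r|+\int_E\varpi|\alpha|d\nu+1+|z|+(1+\|x\|_T)^m|\tQ|\Big).
\]
On any interval where the solution is of class $L^{1+}$, the time integral of the right side lies in $L^{1+}$. By (\ref{proj}), $\int|f|dt\in L^{1+}$ on that interval shifted back by $\delta$. The anticipated term vanishes for $t>T-\delta$. We can therefore solve (\ref{adjoint}) uniquely, backwards in steps of length $\delta$, and (\ref{Hint}) follows. \epf

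We turn to the perturbation. Let $w$ be $\cG_t$-predictable, with $|w|\le1/4$, $u+w\in U$, and $w=0$ on $[-\delta,0]$. For $\va\in(0,1)$ put
\[
\varrho=\frac{2p}{p-2},\qquad \tau_\va=T\wedge\inf\{t:A_p^u(t)>\va^{-\varrho}\},
\]
\begin{equation}\label{veps}
v^\va=(u+\va w)\one_{(0,\tau_\va]}+u_0\one_{(\tau_\va,T]} .
\end{equation}
Since $\tau_\va$ is a $\cG_t$-stopping time and $v^\va$ has bounded energy, $v^\va\in\cU_{ad}$. A superscript $\va$ refers to this control. On $I^u\cap I^\va$ let $L^\va=Z^\va/Z^u$, and define
\[
S_\va=\tau_\va\wedge\inf\big\{t\in I^u\cap I^\va:\ |x^\va(t)-x(t)|\ge\tfrac14\ \text{ or }\ |L^\va(t)-1|\ge\tfrac12\big\}.
\]
This $\cF_t$-stopping time is used only in the estimates, and the control does not depend on it. Under $\bP$ we have $I^u=[0,T]$ and $\|x\|_T<\infty$. If $I^\va\ne[0,T]$, then $x^\va$ is unbounded on $I^\va$. Consequently $S_\va\in I^u\cap I^\va$, $\bP$-a.s., and we may set
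\[
\Delta^\va(t)=(x^\va-x)(t\wedge S_\va).
\]
With $z^1(t)=\big(x^1(t-),x^1((t-\delta)-),w(t),w(t-\delta)\big)$, the variational equations are
\begin{equation}\label{x1}
\left\{\begin{aligned}
dx^1&=(Db-\theta\,Dh)z^1dt+D\sigma\,z^1dB+D\theta\,z^1dW+\int_ED\gamma\,z^1\tN(d\zeta,dt),\\
d\Gamma&=\ip{Dh\,z^1}{dW},\qquad x^1=0\ \text{ on }[-\delta,0],\qquad\Gamma(0)=0 .
\end{aligned}\right.
\end{equation}
They are linear and are solved in steps of length $\delta$.

\begin{lemma}\label{variation}
The variables $\|x^1\|_T$ and $\sup_t|\Gamma(t)|$ belong to $L^{\infty-}$. For every $k\ge2$,
\begin{equation}\label{close}
\bE\Big[\|\Delta^\va\|_T^k+\sup_{t\le S_\va}|L^\va(t)-1|^k\Big]\le K_k\va^k,
\end{equation}
\begin{equation}\label{rare}
\bP(S_\va<\tau_\va)\le K_k\va^k,\qquad\bP(S_\va<T)\le K\va^\varrho .
\end{equation}
As $\va\to0$, we have $\|\va^{-1}\Delta^\va-x^1\|_T\to0$ and $\va^{-1}(L^\va(S_\va)-1)\to\Gamma(T)$ in $\bP$-probability.
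\end{lemma}

\pf For a coefficient $\phi$ write
\[
\phi^\va=\phi(t,z^\va(t)),\qquad D^\va\phi=\int_0^1D\phi\big(t,z(t)+s(z^\va(t)-z(t))\big)ds .
\]
Both states are driven by the same $Y$. Hence, on $(0,S_\va]$ and with $\hat z=z^\va-z$,
\begin{equation}\label{Delta}
\begin{aligned}
d\Delta^\va&=(D^\va b-\theta^\va D^\va h)\hat z\,dt+D^\va\sigma\,\hat z\,dB+D^\va\theta\,\hat z\,dW+\int_ED^\va\gamma\,\hat z\,\tN(d\zeta,dt),\\
dL^\va&=L^\va\ip{D^\va h\,\hat z}{dW}.
\end{aligned}
\end{equation}
On this interval $|\hat z|\le1/2$. The definition of $\mu$ therefore gives
\[
\ip{\Delta^\va(t-)}{(D^\va b-\theta^\va D^\va h)\hat z(t)}\le K\big(1+\mu(t,z(t))\big)\big(\va^2+\|\Delta^\va\|^2_{t-}\big).
\]
So Lemma \ref{forward} applies to $\Delta^\va$ with $a=\va$. In the same way it applies to $x^1$ with $a=1$. On $(0,S_\va]$ we also have $L^\va\le3/2$ and $|D^\va h|\le K(1+\|x\|_T)^m$. The bounds on $L^\va-1$ and $\Gamma$ now follow from the BDG inequality and (\ref{xmom}). Markov's inequality, applied to (\ref{close}) and to $A_p^u(T)$, gives (\ref{rare}).

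For the convergence, let $\vartheta_j=T\wedge\inf\{t\ge0:\|x\|_t+\|x^1\|_t+\int_0^t|u|^2ds>j\}$. On $(0,S_\va\wedge\vartheta_j]$ the processes $z^1$ and $D^\va h$ are bounded. The drift coefficients in (\ref{x1}) and (\ref{Delta}) are bounded there by $K_j(1+|u(t)|+|u(t-\delta)|)$, whose square has a bounded time integral. Subtract (\ref{x1}) from (\ref{Delta}) divided by $\va$. The Cauchy--Schwarz, Doob and Gronwall inequalities yield
\begin{align*}
\bE\big\|\va^{-1}\Delta^\va-x^1\big\|^2_{S_\va\wedge\vartheta_j}\le K_j\,\bE\int_0^{S_\va\wedge\vartheta_j}\Big(&\sum_{\phi=b,\sigma,\theta}|D^\va\phi-D\phi|^2+|\theta^\va D^\va h-\theta\,Dh|^2\\
&+\int_E|D^\va\gamma-D\gamma|^2d\nu\Big)dt .
\end{align*}
The right side tends to zero by (\ref{close}), the continuity of the derivatives and dominated convergence. By It\^o's isometry, $\va^{-1}(L^\va-1)-\Gamma$, evaluated at $S_\va\wedge\vartheta_j$, then tends to zero in $L^2$. It remains to note that $\bP(S_\va<T)\to0$ as $\va\to0$, and $\bP(\vartheta_j<T)\to0$ as $j\to\infty$. \epf

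\begin{lemma}\label{derivative}
With $R^1=\int_0^TD\ell(t)z^1(t)dt+\ip{\varphi_x(x(T))}{x^1(T)}$,
\[
\lim_{\va\to0}\frac{J(v^\va)-J(u)}{\va}=\bE\big[R^1+R\,\Gamma(T)\big].
\]
\end{lemma}

\pf Let $O=\{S_\va\in I^u\cap I^\va\}$, and let $X\ge0$ be $\cF_{S_\va}$-measurable. Lemma \ref{basic}(ii) gives $\EE^\va[X;O]=\bE[L^\va(S_\va)X]$. The stopped process $L^\va$ is a bounded $\bP$-martingale, so the choice $X=1$ shows that $\PP^\va(O)=1$. Thus
\begin{equation}\label{change}
\EE^\va X=\bE[L^\va(S_\va)X]\le\tfrac32\,\bE X .
\end{equation}
In particular, (\ref{rare}) also holds under $\PP^\va$.

After $S_\va$ we have no comparison between the two systems, and we use the cut-off in (\ref{veps}) instead. It gives
\[
A_p^{v^\va}(T)\le K\big(1+A_p^u(\tau_\va)\big)\le K\big(1+A^u_p(S_\va)+\va^{-\varrho}\one_{\{S_\va<\tau_\va\}}\big).
\]
By (\ref{change}), and by (\ref{rare}) with $k=\varrho$, the $\PP^\va$-expectation of the right side is bounded uniformly in $\va$. Then (\ref{moment}) shows that $\EE^\va|R^\va|^{p/2}\le K$. H\"older's inequality gives
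\[
\EE^\va\big[|R^\va|;S_\va<T\big]+\bE\big[|R|;S_\va<T\big]\le K\va^{\varrho(1-2/p)}=K\va^2 .
\]
The variable $R^\va\one_{\{S_\va=T\}}$ is $\cF_{S_\va}$-measurable. Hence, by (\ref{change}),
\[
\frac{J(v^\va)-J(u)}\va=\bE\Big[L^\va(T)\frac{R^\va-R}{\va}+R\,\frac{L^\va(T)-1}\va\,;\ S_\va=T\Big]+O(\va).
\]
On $\{S_\va=T\}$,
\[
|R^\va-R|\le K\Big(1+\|x\|_T+\|\Delta^\va\|_T+\int_0^T|u|dt\Big)\big(\va+\|\Delta^\va\|_T\big).
\]
By (\ref{xmom}) and (\ref{close}), the variable under the last expectation is bounded in $L^\rho(\bP)$ for some $\rho>1$. By Lemma \ref{variation} it converges in probability to $R^1+R\,\Gamma(T)$. The result follows from uniform integrability. \epf

\noindent\emph{Proof of Theorem \ref{main}:} Lemma \ref{bsde} provides the adjoint processes. Since $R\in L^{1+}$ and $\sup_t|\Gamma(t)|\in L^{\infty-}$, equation (\ref{P}) gives
\[
\bE[R\,\Gamma(T)]=\bE\int_0^T\ip{\tQ}{Dh\,z^1}dt .
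\]
By (\ref{adjoint}), (\ref{Lambda}) and (\ref{x1}), the drift of $\ip{q}{x^1}$ equals
\begin{align*}
&\ip{\cH_v(t)}{w(t)}+\ip{\cH_{v'}(t)}{w(t-\delta)}-D\ell\,z^1-\ip{\tQ}{Dh\,z^1}\\
&\qquad+\ip{\cH_{x'}(t)}{x^1(t-\delta)}-\ip{\bE[\cH_{x'}(t+\delta)|\cF_t]}{x^1(t)} .
\end{align*}
The terms containing $\cH_x$, and with them the unbounded coefficient $\theta h_x$, have cancelled pathwise. By (\ref{Hint}), (\ref{proj}) and Lemma \ref{variation}, every displayed term is integrable on $[0,T]\times\Omega$. Also $\sup_t|\ip{q}{x^1}|$ is integrable. So the local martingale part of $\ip{q}{x^1}$ has mean zero.

The last two terms cancel after integration, because $x^1=0$ on $[-\delta,0]$ and $\cH_{x'}=0$ after $T$. The optimality of $u$ and Lemma \ref{derivative} now give
\[
0\ge\bE\big[R^1+R\,\Gamma(T)\big]=\bE\int_0^T\ip{\cH_v(t)+\cH_{v'}(t+\delta)}{w(t)}dt .
\]
For $v\in U$ and a $\cG_t$-predictable set $O\subset(0,T]\times\Omega$, choose
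\[
w=\one_O\,\frac{v-u}{4(1+|v-u|)} .
\]
As $O$ is arbitrary, the inequality in (\ref{smp}) holds a.e.\ for this $v$. Letting $v$ run through a countable dense subset of $U$ completes the proof. \epf

\section{Sufficient conditions for integrability}

We now prove Theorem \ref{auto}. The main point is that the energy of an optimal control cannot have a heavy tail, since it would then pay to switch the control off.

\begin{lemma}\label{gehring}
Assume Hypotheses \ref{HP1} and \ref{HP2} with $\beta<1$, and (\ref{coercive}). There is $p\in(2,p_0)$, depending only on the data, such that $\bE A_p^u(T)<\infty$ for every optimal control $u$.
\end{lemma}

\pf Let $A=1+\int_0^T|u|^2dt$, so that $\bE A<\infty$. For $\lambda\ge1$ put
\[
\tau=T\wedge\inf\Big\{t:1+\int_0^t|u|^2ds>\lambda\Big\},\qquad v=u\one_{(0,\tau]}+u_0\one_{(\tau,T]} .
\]
By Lemma \ref{basic}, $v$ is admissible and $\PP^v=\bP$ on $\cF_\tau$. The two states agree up to $\tau$. Under $\bP$ we have $\{\tau<T\}=\{A>\lambda\}$ and $\int_\tau^T|u|^2dt=(A-\lambda)^+$.

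Let $R_\tau^v=\int_\tau^T\ell(t,z^v(t))dt+\varphi(x^v(T))$, and define $R_\tau^u$ in the same way. The inequality $J(u)\ge J(v)$, together with (\ref{moment}) for the exponent $2$, gives
\[
\bE[R^u_\tau;\tau<T]\ge\EE^v[R_\tau^v;\tau<T]\ge-K\,\bE\big[\lambda+\|x\|_\tau^2;A>\lambda\big].
\]
On the other hand, (\ref{coercive}) and (\ref{moment}) give, for every $\va>0$,
\[
\bE[R_\tau^u;\tau<T]\le-(c-K\va)\,\bE(A-\lambda)^++K_\va\,\bE\big[\lambda+\|x\|_\tau^2;A>\lambda\big].
\]
Fixing a small $\va$, we obtain
\begin{equation}\label{rh0}
\bE(A-\lambda)^+\le K\,\bE\big[\lambda+\|x\|_\tau^2;A>\lambda\big].
\end{equation}

Choose $s>1$ with $2s\le p_0$ and $\beta s\le1$. Then $A_{2s}^v(T)\le K(1+\int_0^\tau|u|^2dt)^s$, and the right side is $\cF_\tau$-measurable. Applying (\ref{moment}) to $v$ from time zero, we get
\[
\bE\|x\|_\tau^{2s}\le\EE^v\|x^v\|_T^{2s}\le K\,\bE(A\wedge\lambda)^s .
\]
We also have $\|x\|_\tau^2\le\lambda+\lambda^{1-s}\|x\|_\tau^{2s}$ and $\lambda\one_{\{A>\lambda\}}\le\lambda^{1-s}(A\wedge\lambda)^s$. So (\ref{rh0}) becomes
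\begin{equation}\label{rh}
\bE(A-\lambda)^+\le K_0\,\lambda^{1-s}\,\bE(A\wedge\lambda)^s,\qquad\lambda\ge1,
\end{equation}
where $K_0$ depends only on the data.

Let $1<\rho<s$ and $a=A\wedge j$ for an integer $j\ge1$. Multiply (\ref{rh}) by $\lambda^{\rho-2}$ and integrate over $[1,j]$. Since
\begin{gather*}
\int_1^a\lambda^{\rho-2}(a-\lambda)d\lambda\ge\frac{a^\rho}{\rho(\rho-1)}-\frac a{\rho-1},\\
\int_0^\infty\lambda^{\rho-1-s}(a\wedge\lambda)^sd\lambda=\Big(\frac1\rho+\frac1{s-\rho}\Big)a^\rho,
\end{gather*}
we arrive at
\[
\Big[\frac1{\rho(\rho-1)}-K_0\Big(\frac1\rho+\frac1{s-\rho}\Big)\Big]\bE(A\wedge j)^\rho\le\frac{\bE A}{\rho-1}.
\]
The bracket is positive when $\rho$ is close to one. Letting $j\to\infty$ gives $\bE A^\rho<\infty$. For $p=2\rho$ we have $\beta p\le2$, and so $A_p^u(T)\le KA^\rho$. \epf

\noindent\emph{Proof of Theorem \ref{auto}:} (a) Lemma \ref{gehring} gives (I). Given $k$, use the bound $\mu\le K_\va+\va\log(1+|z|)$ with $k\va T=2$. By Jensen's inequality,
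\[
\exp\Big(k\int_0^T\mu(t,z(t))dt\Big)\le\frac KT\int_0^T(1+|z(t)|)^2dt .
\]
The right side is integrable, so (E) holds.

(b) Condition (I) holds for all $p$. Let $a_p(t)$ be the norm of $1+\|x\|_t$ in $L^p(\bP)$, which is finite by (\ref{moment}). A continuous martingale $X$ starting from zero satisfies $\|X^*\|_{L^p}\le K\sqrt p\,\|[X]^{1/2}\|_{L^p}$ for $p\ge2$; see \cite{CK}. Therefore
\[
a_p(t+s)\le a_p(t)+K\big(s+\sqrt{ps}\big)a_p(t+s),
\]
with $K$ independent of $p$. Iterating over steps whose length is a small multiple of $1/p$ gives $a_p(T)\le e^{Kp}$. Markov's inequality with $p=y/(2K)$ then yields
\[
\bP\big(\log(1+\|x\|_T)>y\big)\le e^{-y^2/(4K)},\qquad y\ge4K .
\]
So $\exp\big(c\log^2(1+\|x\|_T)\big)$ is integrable for some $c>0$. Since $|z(t)|\le K(1+\|x\|_T)$ and $\mu\le o(\log^2(1+|z|))$, condition (E) follows. \epf

\section{Two examples}

The first example concerns the form of the adjoint equation. The second proves Theorem \ref{counter}. Neither has delay or jumps.

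\subsection{Example 1}

Let $U=[-2,2]$, $x(0)=0$, and
\[
dx=v\,dt+dW^v,\qquad dY=\arctan(x)\,dt+dW^v,\qquad J(v)=\EE^v\Big[x(T)-\frac12\int_0^Tv^2dt\Big].
\]
Then $J(v)=\EE^v\int_0^T(v-v^2/2)dt$, so $u\equiv1$ is optimal. We find $P(t)=x(t)+(T-t)/2$ and $\tQ\equiv1$. The solution of (\ref{adjoint}) is $q\equiv1$, with $\Lambda\equiv0$. Thus $\cH_v=q-u=0$, as Theorem \ref{main} requires.

If the term $-\theta q$ is omitted from (\ref{Lambda}), the solution becomes
\[
q(t)=1+\bE\Big[\int_t^T\frac{ds}{1+x(s)^2}\,\Big|\,\cF_t\Big]>1,\qquad t<T,
\]
and the maximum condition fails. So this term is needed even when $h$ is bounded.

\subsection{Example 2}

Let $T=6$ and $\xi\equiv(0,\chi,1)$, where $\chi$ is standard normal. The Brownian motion $B$ is scalar, and $Y$ and $W=W^v$ have two components. Consider
\begin{equation}\label{ex}
\left\{\begin{aligned}
dx_1&=v\one_{(0,1]}\,dB-\Theta(x_3)\one_{(2,5]}\,dW_1+x_2\one_{(3,5]}\,dt,\\
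dx_2&=0,\qquad dx_3=x_3\one_{(1,2]}\,dW_2,\\
dY_1&=x_1\one_{(2,5]}\,dt+dW_1,\qquad dY_2=dW_2,
\end{aligned}\right.
\end{equation}
\[
J(v)=-\EE^v\Big[\int_0^6\big(v-\lambda\one_{(0,1]}\big)^2dt+\int_5^6(v-x_2)^2dt\Big].
\]
The constant $\lambda>0$ is chosen below. The two problems of Theorem \ref{counter} are
\[
\text{(A)}\quad U=\RR,\quad\Theta(y)=y;\qquad\qquad\text{(B)}\quad U=[-1,1],\quad\Theta(y)=\log^2(1+y^2).
\]
In both, Hypotheses \ref{HP1} and \ref{HP2} hold with $m=0$ and any $\beta$, and (\ref{coercive}) holds. Also $\mu(t,z)\le\sup_{|y-x_3|<1}|\Theta(y)|$. This verifies the assertions of the theorem about the data.

The reward favours $v=\lambda$ on $(0,1]$. However, any such action adds noise to $x_1$. The correlation later amplifies this noise, which then hides the signal $x_2=\chi$ needed on $(5,6]$.

\medskip
\noindent\emph{Proof of Theorem \ref{counter}:} \emph{Step 1: the filter.} Fix $v\in\cU_{ad}$ and work under $\PP^v$. Put
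\[
s=\int_0^1v^2dt,\qquad\psi=x_1(2)=\int_0^1v\,dB,\qquad a=\Theta(x_3(2))>0 .
\]
On $[0,2]$ we have $Y=W$. Thus $s$ is $\cG_1$-measurable, while $a$ is $\cG_2$-measurable and independent of $\cF_1$. The law of $a$ does not depend on $v$. Since $\log x_3(2)+1/2$ is standard normal, in both cases there is $c_1>0$ with
\begin{equation}\label{tail}
\PP^v(a\ge y)\ge c_1e^{-y},\qquad y\ge2 .
\end{equation}

On $(2,5]$ we have $dx_1=(ax_1+\chi\one_{(3,5]})dt-a\,dY_1$. Hence $x_1=\psi f+\chi g+\bar x$, where
\[
f(t)=e^{a(t-2)},\qquad g(t)=\frac{e^{a(t-3)^+}-1}a,\qquad\bar x(t)=-a\int_2^te^{a(t-t')}dY_1(t').
\]
The process $\tilde Y(t)=Y_1(t)-Y_1(2)-\int_2^t\bar x\,dt'$ is observable and satisfies
\[
d\tilde Y=(\psi f+\chi g)\,dt+dW_1 .
\]
Since $\bar x=-a\tilde Y$, we can recover $Y_1$ from $\tilde Y$ and $\cG_2$.

Conditionally on $\cG_2$ and $Y_2$, the variables $\psi$ and $\chi$ and the increments of $W_1$ after time $2$ are independent, and $\psi$ is centered normal with variance $s$. This is a Gaussian linear regression. Denote the norm and the inner product of $L^2(2,5)$ by $|\cdot|_2$ and $(\cdot,\cdot)$. For $s>0$ the posterior precision matrix of $(\psi,\chi)$ is
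\[
\begin{pmatrix}s^{-1}+|f|_2^2&(f,g)\\(f,g)&1+|g|_2^2\end{pmatrix}.
\]
Taking a Schur complement, we see that the posterior variance of $\chi$ is $1/(1+I(s,a))$, where
\begin{equation}\label{info}
I(s,a)=\min_{k\in\RR}\Big\{|g-kf|_2^2+\frac{k^2}s\Big\}\quad(s>0),\qquad I(0,a)=|g|_2^2 .
\end{equation}
So, given $\cG_2$, the filter $\hat\chi=\EE^v[\chi|\cG_5]$ is centered normal with variance $I/(1+I)$. The increments of $Y$ after time $5$ are independent of $\cF_5$. Hence $\EE^v[\chi|\cG_t]=\hat\chi$ for $t\ge5$.

\emph{Step 2: the loss of information.} Clearly $I(s,a)\le I(0,a)$. Since $g(t)\ge(t-3)^+$, we have $I(0,a)\ge8/3$. The choice $k=e^{-a}/a$ in (\ref{info}) gives $|g-kf|\le1/a$ on $[2,5]$. Therefore
\begin{equation}\label{loss}
I(s,a)\le\frac3{a^2}+\frac{e^{-2a}}{a^2s}\le1\qquad\text{if}\quad a\ge\max\Big\{2,\ \frac12\log\frac1s\Big\}.
\end{equation}

Let $\Phi(y)=\max_{v\in U}(2vy-2v^2)$. The maximum is attained at $\pi(y)$, the projection of $y/2$ on $U$. The function $\Phi$ is even and strictly increasing in $|y|$. Consequently
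\[
V(I)=\EE\,\Phi\Big(\sqrt{I/(1+I)}\,\chi\Big)
\]
is bounded and strictly increasing in $I\ge0$. For a deterministic $s\ge0$, let $F(s)$ be the mean of $V(I(s,a))$ over the law of $a$. By (\ref{tail}) and (\ref{loss}), there is $c_0>0$, independent of $\lambda$, such that
\begin{equation}\label{cusp}
F(0)-F(s)\ge\big(V(8/3)-V(1)\big)\,c_1\min\{e^{-2},\sqrt s\}\ge c_0\min\{1,\sqrt s\}.
\end{equation}
We fix $\lambda$ with $0<2\lambda<\min\{c_0,1\}$.

\emph{Step 3: the optimal control.} The reward collected on $(0,1]$ is at most $-\lambda^2+2\lambda\sqrt s-s$. On $(1,5]$ it is at most zero. On $(5,6]$ its expectation is at most $-1+\EE^v\Phi(\hat\chi)=-1+\EE^vF(s)$. Thus
\[
J(v)\le-1-\lambda^2+\EE^v\big[2\lambda\sqrt s-s+F(s)\big]\le-1-\lambda^2+F(0).
\]
The second inequality uses (\ref{cusp}) when $s\le1$, and $2\lambda\sqrt s<s$ when $s>1$. Equality holds for
\[
u=\pi(\hat\chi_0)\one_{(5,6]},\qquad\hat\chi_0=\frac1\Sigma\int_2^5g\,d\tilde Y,\qquad\Sigma=1+|g|_2^2 .
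\]
This control has the same state and density as the zero control, under which $\hat\chi_0=\hat\chi$ has all moments. So $u$ is admissible, it is optimal, and it satisfies (I) for all $p$.

\emph{Step 4: the adjoint processes.} Under $\bP$ we have $\psi=0$, so
\[
\chi-\hat\chi_0=\frac1\Sigma\Big(\chi-\int_2^5g\,dW_1\Big),\qquad\bE\big[(\chi-\hat\chi_0)^2\,\big|\,a\big]=\frac1\Sigma .
\]
The total reward is $R=-\lambda^2-\pi(\hat\chi_0)^2-(\pi(\hat\chi_0)-\chi)^2$. Its derivative with respect to $\hat\chi_0$ is $R'=(\chi-\hat\chi_0)\one_{\{\hat\chi_0/2\in\operatorname{int}U\}}$. Let $X(t)=\bE[R'|\cF_t]$. The Clark--Ocone formula, applied conditionally on $\cF_2$, gives
\[
\tQ_1(t)=\frac{g(t)}\Sigma X(t),\qquad 2<t\le5 .
\]
The first component of (\ref{adjoint}) is the closed equation
\[
-dq_1=(aq_1+\tQ_1)\one_{(2,5]}\,dt-dM_1,\qquad q_1(6)=0 .
\]
Any solution of class $L^{1+}$ vanishes on $[5,6]$. On $[2,5]$ we solve the equation on each set $\{a\le j\}\in\cF_2$, where its coefficient is bounded. On $[0,2]$ the process $q_1$ is a martingale. This gives
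\begin{equation}\label{q1}
q_1(t)=\begin{cases}\bE[q_1(2)|\cF_t],&0\le t<2,\\ \varkappa(t)X(t),&2\le t\le5,\end{cases}\qquad\varkappa(t)=\frac1\Sigma\int_t^5e^{a(t'-t)}g(t')dt' .
\end{equation}

Conversely, (\ref{q1}) defines a solution, with $dM_1=\varkappa\,dX$ on $(2,5]$, once we check its integrability. We have $|\varkappa|\le|f|_2\Sigma^{-1/2}$. By Doob's inequality,
\[
\bE\Big[\sup_{2\le t\le5}q_1(t)^2+\int_2^5\varkappa^2d[X]\ \Big|\ a\Big]\le K\frac{|f|_2^2}{\Sigma^2}.
\]
Now $|f|_2^2\le3e^{6a}$. Also $g\ge e^{3a/2}/4$ on $[19/4,5]$, so $\Sigma\ge e^{3a}/64$. The right side is therefore bounded uniformly in $a$, and $(q_1,M_1)$ is square integrable.

The remaining components have zero terminal values and satisfy
\begin{align*}
-dq_2&=\big(q_1\one_{(3,5]}+2(u-\chi)\one_{(5,6]}\big)dt-dM_2,\\
-dq_3&=\big(\bar r_{32}\one_{(1,2]}-\Theta'(x_3)\bar r_{11}\one_{(2,5]}\big)dt-dM_3 .
\end{align*}
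These linear equations have bounded coefficients and square-integrable data. They have square-integrable solutions, which are unique in the class $L^{1+}$ by the argument for (\ref{apriori}).

\emph{Step 5: failure of the maximum condition.} The variable $q_1(2)$ is a function of $(\chi,a)$. Here $\chi$ is $\cF_0$-measurable and $a$ is independent of $\cF_1$. So $q_1$ is constant in time on $[0,1]$, and $r_1=0$ there. Hence
\[
\cH_v(t)=r_1(t)-2(u(t)-\lambda)=2\lambda>0,\qquad 0<t\le1,
\]
while $\cH_{v'}\equiv0$. Since $u(t)=0$ is an interior point of $U$, condition (\ref{smp}) fails almost everywhere on $(0,1]\times\Omega$. \epf

\begin{remark}\rm
The sign of the correlation matters. If $\Theta$ is replaced by $-\Theta$ in (\ref{ex}), then $\mu(t,z(t))\le1$ along every trajectory, because $x_3>0$. By Lemma \ref{gehring} and Theorem \ref{main}, every optimal control of the modified problem satisfies (\ref{smp}).
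\end{remark}

\begin{thebibliography}{99}

\bibitem{App} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.

\bibitem{Ben} A. Bensoussan, \emph{Stochastic Control of Partially Observable Systems}, Cambridge University Press, 1992.

\bibitem{CC} P. Cannarsa and P. Cardaliaguet, H\"older estimates in space-time for viscosity solutions of Hamilton--Jacobi equations, \emph{Comm. Pure Appl. Math.} 63 (2010).

\bibitem{Car} P. Cardaliaguet, A note on the regularity of solutions of Hamilton--Jacobi equations with superlinear growth in the gradient variable, \emph{ESAIM Control Optim. Calc. Var.} 15 (2009); arXiv:0802.3153.

\bibitem{CK} E. Carlen and P. Kr\'ee, $L^p$ estimates on iterated stochastic integrals, \emph{Ann. Probab.} 19 (1991).

\bibitem{CW} L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, \emph{Automatica} 46 (2010).

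\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.

\bibitem{Geh} F. W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, \emph{Acta Math.} 130 (1973).

\bibitem{HHJ} M. Hairer, M. Hutzenthaler and A. Jentzen, Loss of regularity for Kolmogorov equations, \emph{Ann. Probab.} 43 (2015).

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{KP} T. Kruse and A. Popier, $L^p$-solution for BSDEs with jumps in the case $p<2$, \emph{Stochastics} 89 (2017).

\bibitem{LT} X. Li and S. Tang, General necessary conditions for partially observed optimal stochastic controls, \emph{J. Appl. Probab.} 32 (1995).

\bibitem{LW} G. Liu and M. Wang, Maximum principle for stochastic delay evolution equations with jumps, arXiv:2612.01344.

\bibitem{MSWZ} W. Meng, J. Shi, T. Wang and J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems, arXiv:2302.03339.

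\bibitem{Mil} M. Milman, A note on Gehring's lemma, \emph{Ann. Acad. Sci. Fenn. Math.} 21 (1996).

\bibitem{OSZ} B. {\O}ksendal, A. Sulem and T. Zhang, Optimal control of stochastic delay equations and time-advanced backward stochastic differential equations, \emph{Adv. Appl. Probab.} 43 (2011).

\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009).

\bibitem{SWXX} J. Sun, J. Wen, J. Xiong and W. Xu, Near optimal controls for partially observed stochastic linear quadratic problems, arXiv:2506.11778.

\bibitem{SX} J. Sun and J. Xiong, Stochastic linear-quadratic optimal control with partial observation, arXiv:2202.13632.

\bibitem{Tang} S. Tang, The maximum principle for partially observed optimal control of stochastic differential equations, \emph{SIAM J. Control Optim.} 36 (1998).

\bibitem{TL} S. Tang and X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, \emph{SIAM J. Control Optim.} 32 (1994).

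\bibitem{WWX} G. Wang, Z. Wu and J. Xiong, Maximum principles for forward-backward stochastic control systems with correlated state and observation noises, \emph{SIAM J. Control Optim.} 51 (2013).

\bibitem{XXY} J. Xiong, W. Xu and Y. Yang, Uniqueness and stability of nonlinear filtering equations with unbounded random coefficients, arXiv:2609.28985.

\bibitem{ZLX} S. Zhang, X. Li and J. Xiong, A stochastic maximum principle for partially observed stochastic control systems with delay, arXiv:2010.07270.

\end{thebibliography}

\end{document}
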